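# A short proof of spectral uniqueness for multivariate locally stationary 2D wavelet processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the identifiability theorem of Taylor, Eckley and Nunes for multivariate locally stationary wavelet fields. For a compactly supported orthonormal wavelet, and under the Lipschitz conditions of the model, the theorem states that the process determines its local wavelet cross-spectrum. It also states that on an $R_1\times R_2$ image the cross-covariance is within $O(1/\min\{R_1,R_2\})$ of its local approximation. As in the original proof, the increments are indexed by all of $\mathbb Z^2$; the rate can fail otherwise. Our argument uses no Fourier analysis. Interpolation errors of the local covariance at dyadic lags form a triangular linear system for the cross-spectrum. The same covariance estimate gives the mean of the cross-periodogram at a fixed scale and, for Gaussian increments, its variance. The published rate for the smoothing bias is shown to need correction.

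**Keywords** Random field · Local cross-spectrum · Autocorrelation wavelets · Identifiability · Dyadic interpolation

## 1 Introduction

Locally stationary wavelet models describe a changing covariance structure by assigning power to each scale and location. They were introduced for time series by Nason et al. (2000). Later developments include rougher spectra (Van Bellegem and von Sachs 2008), several channels (Sanderson et al. 2010; Park et al. 2014) and lattice data (Eckley et al. 2010). Taylor et al. (2017) combined the last two to model colour texture. Since the non-decimated wavelets in these models are redundant, it must be proved that the spectrum is determined by the process. Theorem 1 of Taylor et al. (2017) is the result on which their framework rests.

The established proof works in the frequency domain; see Nason et al. (2000), Eckley et al. (2009) and, for a recent variant, Wu et al. (2023). A linear relation between autocorrelation wavelets is converted into a quadratic form and then, by Parseval's identity, into an integral. The resulting infinite series of Fourier transforms must be shown to be continuous. It is then expanded into products of filter responses and evaluated at a sequence of dyadic frequencies. The continuity step is delicate. Taylor et al. (2017, Eq. (13)) obtain it by multiplying the coefficients at scale $j$ by $2^{-2j}$, but do not show that the linear relation survives this reweighting.

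In this article we work directly with lags. Every autocorrelation wavelet except those at the finest scale can be interpolated exactly from its values at even lags. The interpolation error of the covariance therefore involves only the three finest-scale coefficients, and three values of the error determine them. Doubling the lags moves on to the next scale. Each step uses finitely many lags, so no continuity argument or reweighting is needed.

The ingredients have a long history. Two-scale relations for discrete autocorrelation wavelets were used by Eckley and Nason (2005) to compute their inner products. Saito and Beylkin (1993) describe the connection with the interpolation scheme of Deslauriers and Dubuc (1989). Taking interpolation errors as coefficients is the idea behind the Faber–Schauder system and the transforms of Donoho (1992). Our contribution is to apply it to spectral uniqueness, for which we know of no earlier use. The covariance estimate is the usual Lipschitz argument, as in Eckley et al. (2009), shortened by the Cauchy–Schwarz inequality.

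Section 2 sets out the model, the main theorem and the triangular system. Section 3 gives the consequences for estimation, and Sect. 4 concludes. The proofs are in the appendix. The only outside result they use is Isserlis' formula, which is not needed for the main theorem.

## 2 The model and its cross-spectrum

### 2.1 Discrete wavelets and the multivariate process

Let $h_0,\dots,h_{N-1}$ be a real filter, extended by zero, such that
$$\sum_k h_kh_{k+2i}=\delta_{i,0}\quad(i\in\mathbb Z),\qquad \sum_k h_k=\sqrt2,$$
and put $g_k=(-1)^kh_{N-1-k}$. All Daubechies filters, including the Haar filter, are of this form. We label the three directions by
$$v=(1,0),\qquad h=(0,1),\qquad d=(1,1),$$
and write $\eta=(j,l)$ for scale $j=j(\eta)\ge1$ and direction $l$.

Set $H_{\mathbf u}=h_{u_1}h_{u_2}$. The finest wavelet $\psi_{(1,l),\mathbf u}$ is obtained from this product by using the filter $g$ in each coordinate where $l$ equals 1. The coarser wavelets and the autocorrelation wavelets are
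$$\psi_{(j+1,l),\mathbf u}=\sum_{\mathbf k}H_{\mathbf u-2\mathbf k}\,\psi_{(j,l),\mathbf k},\qquad 
\Psi_\eta(\boldsymbol\tau)=\sum_{\mathbf u}\psi_{\eta,\mathbf u}\,\psi_{\eta,\mathbf u-\boldsymbol\tau}. \tag{1}$$
By induction, $\psi_\eta$ is supported in $[0,N2^{j(\eta)}]^2$.

An image has size $\mathbf R=(R_1,R_2)$, where $R_1$ and $R_2$ are powers of two. We write $n=\min\{R_1,R_2\}$ and use $|\cdot|$ for the maximum norm. Products and quotients of vectors are taken coordinatewise.

**Definition 1** An LS2Wmv process is a family of $m$-channel fields, indexed by $\mathbf R$, of the form
$$X^{(p)}_{\mathbf r}=\sum_\eta\sum_{\mathbf u\in\mathbb Z^2}W^{(p)}_\eta(\mathbf u/\mathbf R)\,\psi_{\eta,\mathbf u-\mathbf r}\,\xi^{(p)}_{\eta,\mathbf u},\qquad p=1,\dots,m. \tag{2}$$
It is observed for $0\le r_i<R_i$, $i=1,2$.

Functions on $[0,1]^2$ are extended to the plane by their value at the nearest point of the square. This preserves bounds and Lipschitz constants. A model with $J$ scales is the case $W^{(p)}_\eta=0$ for $j(\eta)>J$.

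#### 2.1.1 Modelling assumptions

We assume the following throughout.

1. The increments have mean zero, and
$$\operatorname{Cov}\big(\xi^{(p)}_{\eta,\mathbf u},\xi^{(q)}_{\nu,\mathbf u'}\big)=\delta_{\eta,\nu}\,\delta_{\mathbf u,\mathbf u'}\,\rho^{p,q}_\eta(\mathbf u/\mathbf R),$$
where $|\rho^{p,q}_\eta|\le1$ and $\rho^{p,p}_\eta=1$.
2. For each $\eta$, the functions $W^{(p)}_\eta$ and $\rho^{p,q}_\eta$ have a common Lipschitz constant $L_\eta$, and $\sum_\eta2^{j(\eta)}L_\eta<\infty$.
3. The series (2) converges in mean square.

Assumption 3 says only that the process is defined. Assumption 2 is weaker than that of Taylor et al. (2017), who require $\sum_\eta 2^{2j(\eta)}L_\eta<\infty$.

### 2.2 Uniqueness and the local cross-covariance

**Definition 2** The local wavelet cross-spectrum and the local cross-covariance of channels $p$ and $q$ are
$$S^{p,q}_\eta(\mathbf z)=W^{(p)}_\eta(\mathbf z)W^{(q)}_\eta(\mathbf z)\rho^{p,q}_\eta(\mathbf z),\qquad 
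c^{(p,q)}(\mathbf z,\boldsymbol\tau)=\sum_\eta S^{p,q}_\eta(\mathbf z)\Psi_\eta(\boldsymbol\tau).$$
The cross-covariance of the process is $c^{(p,q)}_{\mathbf R}(\mathbf z,\boldsymbol\tau)=\operatorname{Cov}\big(X^{(p)}_{[\mathbf z\mathbf R]},X^{(q)}_{[\mathbf z\mathbf R]+\boldsymbol\tau}\big)$.

The main result is Theorem 1 of Taylor et al. (2017).

**Theorem 1** *Under Assumptions 1–3, the following hold for all channels $p$ and $q$.*

*(a) Uniformly in $\mathbf z\in(0,1)^2$ and $\boldsymbol\tau\in\mathbb Z^2$,*
$$\big|c^{(p,q)}_{\mathbf R}(\mathbf z,\boldsymbol\tau)-c^{(p,q)}(\mathbf z,\boldsymbol\tau)\big|=O(1/n).$$

*(b) Any two representations (2) of the same process, with the same filter, have the same cross-spectrum $S^{p,q}_\eta(\mathbf z)$ for every $\eta$ and $\mathbf z\in(0,1)^2$.*

**Remark 1** The definition in Taylor et al. (2017) lists the increments only for $\mathbf u$ in the image, whereas their proof sums over all $\mathbf u$ to obtain $\Psi_\eta$. We follow the proof. If the terms outside the image are deleted from (2), part (b) remains true. For fixed $\mathbf z$, so does part (a) when there are finitely many scales. With unboundedly many scales, the rate in (a) can then fail. These claims are verified after the proof of Theorem 1.

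### 2.3 Recovering the cross-spectrum from dyadic lags

Let
$$a(i)=\sum_kh_kh_{k+i},\qquad P(\boldsymbol\tau)=a(\tau_1)a(\tau_2).$$
We have $a(2i)=\delta_{i,0}$ and $\sum_ia(i)=2$, so we may fix an odd $t$ with $a(t)\ne0$. Then $P(te)\neq0$ for each direction $e\in\{v,h,d\}$. For a function $f$ on $\mathbb Z^2$, define
$$D_{j,e}f=\frac1{P(te)}\Big\{\sum_{\mathbf k}P(te-2\mathbf k)\,f(2^j\mathbf k)-f(2^{j-1}te)\Big\}. \tag{3}$$
The sum is finite. The expression in braces is the error made when $f(2^{j-1}te)$ is interpolated from the grid $2^j\mathbb Z^2$.

**Lemma 1** *For all scales $i,j\ge1$ and directions $l,e$,*
$$D_{j,e}\Psi_{(i,l)}=\begin{cases}0,&i>j,\\ 1-(-1)^{l\cdot e},&i=j,\\ 1,&i<j.\end{cases}$$

Fix $p$, $q$ and $\mathbf z$, and abbreviate $c=c^{(p,q)}(\mathbf z,\cdot)$ and $S_{j,l}=S^{p,q}_{(j,l)}(\mathbf z)$. Let $T_j=\sum_{i<j}\sum_lS_{i,l}$. Since (3) involves finitely many lags, it may be applied term by term to the series for $c$. Lemma 1 then gives the triangular system
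$$\begin{aligned}
D_{j,v}\,c&=T_j+2(S_{j,v}+S_{j,d}),\\
D_{j,h}\,c&=T_j+2(S_{j,h}+S_{j,d}),\\
D_{j,d}\,c&=T_j+2(S_{j,v}+S_{j,h}).
\end{aligned}\tag{4}$$

### 2.4 Example

For the Haar filter, $t=1$ and $a(\pm1)=1/2$. With $\lambda=2^{j-1}$, the functionals become
$$\begin{aligned}
D_{j,v}f&=f(0,0)-2f(\lambda,0)+f(2\lambda,0),\\
D_{j,h}f&=f(0,0)-2f(0,\lambda)+f(0,2\lambda),\\
D_{j,d}f&=f(0,0)+f(2\lambda,0)+f(0,2\lambda)+f(2\lambda,2\lambda)-4f(\lambda,\lambda).
\end{aligned}$$
For the covariance of unit white noise all three equal 1, and (4) returns the familiar spectrum $S_{j,l}=4^{-j}$.

## 3 Consequences for estimation

The estimate behind Theorem 1(a) also yields the periodogram results of Taylor et al. (2017), with two amendments. First, the variance statements involve fourth moments, so for these we assume Gaussian increments. Second, the rate for the smoothing bias must be changed.

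Define
$$d^{(p)}_{\eta,\mathbf s}=\sum_{\mathbf r\in\mathbb Z^2}X^{(p)}_{\mathbf r}\psi_{\eta,\mathbf s-\mathbf r},\qquad I^{(p,q)}_{\eta,\mathbf s}=d^{(p)}_{\eta,\mathbf s}d^{(q)}_{\eta,\mathbf s}.$$
These are observable whenever the wavelet lies inside the image. Let $A_{\nu,\eta}=\sum_{\boldsymbol\tau}\Psi_\nu(\boldsymbol\tau)\Psi_\eta(\boldsymbol\tau)$ and
$$\beta^{p,q}_\eta(\mathbf z)=\sum_\nu A_{\nu,\eta}S^{p,q}_\nu(\mathbf z)=\sum_{\boldsymbol\tau}\Psi_\eta(\boldsymbol\tau)\,c^{(p,q)}(\mathbf z,\boldsymbol\tau).$$
In this section $\eta$ is fixed, and implied constants may depend on it.

**Theorem 2** *Under Assumptions 1–3, uniformly over pixels $\mathbf s$ and with $\mathbf z=\mathbf s/\mathbf R$,*
$$\mathbb E\,I^{(p,q)}_{\eta,\mathbf s}=\beta^{p,q}_\eta(\mathbf z)+O(1/n).$$
*If the increments are jointly Gaussian, then also*
$$\operatorname{Var}I^{(p,q)}_{\eta,\mathbf s}=\beta^{p,p}_\eta(\mathbf z)\beta^{q,q}_\eta(\mathbf z)+\beta^{p,q}_\eta(\mathbf z)^2+O(1/n).$$

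Now let $\tilde I^{(p,q)}_{\eta,\mathbf s}=\sum_{\mathbf u}w_{\mathbf u}I^{(p,q)}_{\eta,\mathbf u}$. The weights are non-negative, sum to one, and are supported on pixels with $|\mathbf u-\mathbf s|\le b$, where $b\ge1$. This includes Nadaraya–Watson smoothing with a non-negative kernel of compact support.

**Theorem 3** *Under Assumptions 1–3,*
$$\mathbb E\,\tilde I^{(p,q)}_{\eta,\mathbf s}=\beta^{p,q}_\eta(\mathbf s/\mathbf R)+O(b/n).$$
*If the increments are jointly Gaussian, then $\operatorname{Var}\tilde I^{(p,q)}_{\eta,\mathbf s}\to0$ as $\max_{\mathbf u}w_{\mathbf u}\to0$, uniformly in $\mathbf R$ and $\mathbf s$.*

Lemma 1 shows, through (4), that the $\Psi_\eta$ are linearly independent. The Gram matrix $A_J$ of the first $J$ scales is therefore invertible. In a Gaussian model with a fixed number $J$ of scales, $A_J^{-1}\tilde I$ is thus mean-square consistent for the cross-spectrum when $b/n\to0$ and $\max_{\mathbf u}w_{\mathbf u}\to0$.

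### 3.1 Example

Theorem 3 of Taylor et al. (2017) states a bias of order $1/(bn)$. The following example shows that $b/n$ cannot be improved.

Take identical channels in which a single $\eta$ has non-zero amplitude, namely $W_\eta(\mathbf z)=(1+|z_1-\tfrac12|)^{1/2}$. Let $\mathbf s$ be the centre of an $n\times n$ image, and use equal weights on a disc of radius $b<n/2$ about $\mathbf s$. By Theorem 2,
$$\mathbb E\,\tilde I^{(p,q)}_{\eta,\mathbf s}-\beta^{p,q}_\eta(\mathbf s/\mathbf R)=\frac{A_{\eta,\eta}}n\sum_{\mathbf u}w_{\mathbf u}|u_1-s_1|+O(1/n).$$
This has exact order $b/n$ as $b\to\infty$.

## 4 Conclusion

Uniqueness of the local wavelet cross-spectrum follows from the interpolation property of autocorrelation wavelets and a $3\times3$ linear system at each scale. The argument applies to every finite orthonormal filter of Sect. 2.1. It is also constructive, since (4) recovers each spectral value from finitely many lags of the local cross-covariance.

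## A Proofs

### Proof of Lemma 1

The autocorrelation of the filter $g$ is $(-1)^ia(i)$. Hence
$$\Psi_{(1,l)}(\boldsymbol\tau)=(-1)^{l\cdot\boldsymbol\tau}P(\boldsymbol\tau). \tag{5}$$
Substituting the recursion in (1) into the definition of $\Psi$, and using $\sum_{\mathbf u}H_{\mathbf u-2\mathbf k}H_{\mathbf u-\boldsymbol\tau-2\mathbf k'}=P(\boldsymbol\tau-2(\mathbf k-\mathbf k'))$, gives
$$\Psi_{(i+1,l)}(\boldsymbol\tau)=\sum_{\mathbf k}P(\boldsymbol\tau-2\mathbf k)\,\Psi_{(i,l)}(\mathbf k). \tag{6}$$
Since $P(2\mathbf k)=\delta_{\mathbf k,\mathbf 0}$, at even lags these identities reduce to
$$\Psi_{(1,l)}(2\mathbf k)=\delta_{\mathbf k,\mathbf 0},\qquad \Psi_{(i+1,l)}(2\mathbf k)=\Psi_{(i,l)}(\mathbf k). \tag{7}$$

Put $F(\boldsymbol\tau)=\Psi_{(i,l)}(2^{j-1}\boldsymbol\tau)$, so that
$$P(te)\,D_{j,e}\Psi_{(i,l)}=\sum_{\mathbf k}P(te-2\mathbf k)F(2\mathbf k)-F(te).$$
By (7), there are three cases.

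- If $i>j$, then $F=\Psi_{(i-j+1,l)}$ and $F(2\mathbf k)=\Psi_{(i-j,l)}(\mathbf k)$. The right-hand side vanishes by (6).
- If $i=j$, then $F=\Psi_{(1,l)}$. By (5) and (7), and because $t$ is odd, the right-hand side is $P(te)-(-1)^{l\cdot e}P(te)$.
- If $i<j$, then $F(\boldsymbol\tau)=\delta_{\boldsymbol\tau,\mathbf 0}$, and the right-hand side is $P(te)$. $\square$

### Proof of Theorem 1

(a) By (7), $\sum_{\mathbf u}\psi_{\eta,\mathbf u}^2=\Psi_\eta(\mathbf 0)=1$. The Cauchy–Schwarz inequality therefore gives
$$\sum_{\mathbf u}|\psi_{\eta,\mathbf u-\mathbf r}\,\psi_{\eta,\mathbf u-\mathbf r'}|\le1. \tag{8}$$

Let $M_\eta=\max_p\sup|W^{(p)}_\eta|$. We have $\sum_\eta\inf|W^{(p)}_\eta|^2\le\operatorname{Var}X^{(p)}_{\mathbf r}<\infty$ and $\sup|W^{(p)}_\eta|\le\inf|W^{(p)}_\eta|+L_\eta$. Hence $\sum_\eta M_\eta^2<\infty$, and the series for $c^{(p,q)}$ converges absolutely. With $M=\sup_\eta M_\eta$, the product $S^{p,q}_\eta$ has Lipschitz constant at most $(2M+M^2)L_\eta$.

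Assumption 1 gives
$$\operatorname{Cov}\big(X^{(p)}_{\mathbf r},X^{(q)}_{\mathbf r'}\big)=\sum_\eta\sum_{\mathbf u}S^{p,q}_\eta(\mathbf u/\mathbf R)\,\psi_{\eta,\mathbf u-\mathbf r}\,\psi_{\eta,\mathbf u-\mathbf r'}. \tag{9}$$
Replacing $\mathbf u/\mathbf R$ by $\mathbf z$ on the right produces exactly $c^{(p,q)}(\mathbf z,\mathbf r'-\mathbf r)$. Every non-zero term has $|\mathbf u-\mathbf r|\le N2^{j(\eta)}$. So, by (8) and Assumption 2,
$$\begin{aligned}
\Big|\operatorname{Cov}\big(X^{(p)}_{\mathbf r},X^{(q)}_{\mathbf r'}\big)-c^{(p,q)}(\mathbf z,\mathbf r'-\mathbf r)\Big|
&\le(2M+M^2)\sum_\eta L_\eta\Big(\frac{N2^{j(\eta)}}n+|\mathbf r/\mathbf R-\mathbf z|\Big)\\
&=O\big(1/n+|\mathbf r/\mathbf R-\mathbf z|\big),
\end{aligned}\tag{10}$$
uniformly in $\mathbf r$, $\mathbf r'$ and $\mathbf z\in[0,1]^2$. Taking $\mathbf r=[\mathbf z\mathbf R]$ and $\mathbf r'=\mathbf r+\boldsymbol\tau$ proves (a).

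(b) By (a), $c^{(p,q)}(\mathbf z,\boldsymbol\tau)$ is a limit of covariances of the process, so it is the same for both representations. It therefore suffices to solve (4). We have $T_1=0$. Once $T_j$ is known, (4) gives the three pairwise sums of $S_{j,v}$, $S_{j,h}$ and $S_{j,d}$. These determine the three numbers themselves, and hence $T_{j+1}$. Induction on $j$ completes the proof. $\square$

### Proof of the claims in Remark 1

Delete from (2) the terms with $\mathbf u$ outside the image and, optionally, those with $j(\eta)>\log_2n$. By (8) and (9), $c^{(p,q)}_{\mathbf R}(\mathbf z,\boldsymbol\tau)$ changes by at most the sum of $M_\eta^2$ over those $\eta$ for which $X^{(p)}_{[\mathbf z\mathbf R]}$ loses a term.

For fixed $\mathbf z\in(0,1)^2$, any given $\eta$ loses no term once $n$ is large. The change thus tends to zero, which is all that (b) requires. With finitely many scales it is eventually zero, so (a) also holds at $\mathbf z$.

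For the failure of the rate, take Haar wavelets, $W^{(p)}_{(j,l)}\equiv1/j$, $R_1=R_2=2^J$ and $\mathbf z=(\frac12,\frac12)$. Three quarters of the terms at scale $J$ are deleted. The variance then falls short of $c^{(p,p)}(\mathbf z,\mathbf 0)$ by at least $\frac94J^{-2}$, which is not $O(2^{-J})$. $\square$

### Proof of Theorem 2

We have
$$\mathbb E\,I^{(p,q)}_{\eta,\mathbf u}=\sum_{\mathbf r,\mathbf r'}\psi_{\eta,\mathbf u-\mathbf r}\,\psi_{\eta,\mathbf u-\mathbf r'}\operatorname{Cov}\big(X^{(p)}_{\mathbf r},X^{(q)}_{\mathbf r'}\big).$$
The number of non-zero terms is bounded in terms of $\eta$, and each has $|\mathbf r-\mathbf u|\le N2^{j(\eta)}$. Applying (10) and grouping the terms by $\boldsymbol\tau=\mathbf r'-\mathbf r$ gives
$$\mathbb E\,I^{(p,q)}_{\eta,\mathbf u}=\beta^{p,q}_\eta(\mathbf z)+O\big(1/n+|\mathbf u/\mathbf R-\mathbf z|\big). \tag{11}$$
The choice $\mathbf u=\mathbf s$, $\mathbf z=\mathbf s/\mathbf R$ proves the first claim.

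For centred, jointly Gaussian variables, the formula of Isserlis (1918) states that
$$\operatorname{Cov}(Y_1Y_2,Y_3Y_4)=\mathbb E(Y_1Y_3)\,\mathbb E(Y_2Y_4)+\mathbb E(Y_1Y_4)\,\mathbb E(Y_2Y_3). \tag{12}$$
Hence
$$\operatorname{Var}I^{(p,q)}_{\eta,\mathbf s}=\mathbb E I^{(p,p)}_{\eta,\mathbf s}\,\mathbb E I^{(q,q)}_{\eta,\mathbf s}+\big(\mathbb E I^{(p,q)}_{\eta,\mathbf s}\big)^2.$$
The second claim follows from the first, since the functions $\beta_\eta$ are bounded. $\square$

### Proof of Theorem 3

Averaging (11) over $\mathbf u$, with $\mathbf z=\mathbf s/\mathbf R$, gives the expectation.

For the variance, (8), (9) and the support of the wavelets give
$$\big|\operatorname{Cov}\big(X^{(p)}_{\mathbf r},X^{(q)}_{\mathbf r'}\big)\big|\le\sum_{\nu:\;N2^{j(\nu)}\ge|\mathbf r-\mathbf r'|}M_\nu^2.$$
This bound is finite, does not depend on $\mathbf R$, and tends to zero as $|\mathbf r-\mathbf r'|\to\infty$. The coefficients $d_{\eta,\mathbf u}$ are obtained from the field by a fixed finite filter, so their covariances admit a bound of the same kind. By (12),
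$$\big|\operatorname{Cov}\big(I^{(p,q)}_{\eta,\mathbf u},I^{(p,q)}_{\eta,\mathbf u'}\big)\big|\le\gamma(|\mathbf u-\mathbf u'|),$$
where $\gamma$ is bounded, independent of $\mathbf R$, and decreases to zero. Splitting the pairs $(\mathbf u,\mathbf u')$ at distance $k$ gives
$$\operatorname{Var}\tilde I^{(p,q)}_{\eta,\mathbf s}\le\gamma(0)(2k+1)^2\max_{\mathbf u}w_{\mathbf u}+\gamma(k).$$
Let $\max_{\mathbf u}w_{\mathbf u}\to0$ and then $k\to\infty$. $\square$
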